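\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}^{\star}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fY}{\mathfrak{Y}}
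\newcommand{\fZ}{\mathfrak{Z}}
\allowdisplaybreaks

\title{Sharp Zolotarev distance bounds for the symmetric matrix normal
approximation of the Wishart law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $s\in(1,3]$, we determine the Zolotarev distance of order $s$, in
the Frobenius norm, between a centered and scaled Wishart matrix and the
symmetric matrix normal distribution with the same covariance, up to constants
that depend only on $s$. The result covers all dimensions $d$, all scale
matrices, and all shape parameters $\alpha\geq1$ for which the Wishart law
exists. For the identity scale, the distance tends to zero if and only if
$\alpha\gg d^{\min\{2s+1,\,s+3\}}$, whereas the threshold in total variation is
$d^3$. For the identity scale and $s=2$, we find the exact asymptotics. The
distance is equivalent to $8d^{5/2}/(15\pi\sqrt{\alpha})$ when
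$1\ll d\ll\alpha$, and to $d^2$ times the distance between the standardized
Marchenko--Pastur law and the semicircle law when $d$ and $\alpha$ grow
proportionally. We also show that, for the identity scale and
$1\ll d\ll\alpha$, the Stein discrepancy behind the Wasserstein bound of Gaunt
and Ouimet is equivalent to $8/(5\pi)$ times their estimate of it.

\medskip\noindent
\textbf{Keywords:} Stein's method; symmetric matrix normal; Wishart
distribution; Zolotarev distance.

\noindent
\textbf{MSC2020:} 60F05; 60B20; 60E15; 62H10.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Zolotarev distance $\zeta_s$ compares two distributions through test
functions with $s$ degrees of smoothness, constraining only the derivative of
highest order. It was introduced in \cite{Zol} to quantify the central limit
theorem in infinite-dimensional spaces, and \cite{Rachev} gives a general
account. It also arises in Stein's method, because an error bound that involves
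only the second or only the third derivative of the test function is a bound on
$\zeta_2$ or $\zeta_3$. On the line, these two distances are given by explicit
integrals. In high dimension, even their order is usually hard to find.

The Gaussian approximation of a $d\times d$ Wishart matrix with shape $\alpha$
and identity scale has been studied in several other metrics. In total
variation it is valid exactly when $\alpha\gg d^3$ \cite{BDER,JL}; see
\cite{RR} for the critical window and \cite{Meyer,Ouimet} for rates. In the
Wasserstein distance, Nourdin and Zheng \cite{NZ} proved a bound of order
$d^{3/2}/\sqrt{\alpha}$, and \cite{FK,Mik} treat non-Gaussian data. Gaunt and
Ouimet \cite{GO} recently developed Stein's method for the symmetric matrix
normal (SN) distribution. By comparing its generator with the Wishart generator
of \cite{BGORS}, they obtained an explicit Wasserstein bound for every scale
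matrix $\Sigma$, of order $\sqrt{d/\alpha}\,\|\Sigma^{-1}\|_2\tr(\Sigma)^2$.
For $\Sigma=I_d$ this is $d^{5/2}/\sqrt{\alpha}$. The only quantitative
information that their comparison uses about the solution of the Stein equation
is the operator norm of its Hessian, so it also shows that $\zeta_2$ is at most
of order $\sqrt{d/\alpha}\,\tr(\Sigma)^2$. One may then ask whether the
exponent $5/2$ comes from loose estimates or is a property of the Wishart law.

We show that it is a property of the Wishart law. Our first result gives the
order of $\zeta_s$ for every $s\in(1,3]$, every $\Sigma$, and every possible
shape $\alpha\geq1$. For example, if $\alpha\geq d$ and $\Sigma$ has
eigenvalues $\lambda_1\geq\dots\geq\lambda_d$, then
\[
\zeta_2\asymp\frac{1}{\sqrt{\alpha}}\sum_{j=1}^d j^{3/2}\lambda_j^2
\]
with universal constants. The lower bounds hold against every approximating law
that is symmetric about the origin. For $\Sigma=I_d$, $d\to\infty$ and
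$d/\alpha$ tending to a finite limit, we then compute the exact asymptotics of
$\zeta_2$. When that limit is zero, we also find the best constant that the
generator comparison of \cite{GO} can produce. Finally, we find the exact
constant for $\zeta_3$ when $\alpha\geq d$ and $\Sigma$ has large effective
rank. To our knowledge, the matching bounds for $1<s<3$ and the exact constants
are new. The order of $\zeta_3$ for integer $\alpha$ follows easily from
\cite{Zol}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:order} states the
two-sided bounds, and Section~\ref{sec:const} the exact constants. All proofs
are given in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:def}

We write $\cS^d$ for the real symmetric $d\times d$ matrices and $\cS^d_{++}$
for the positive definite ones. The Frobenius and spectral norms are
$\|\cdot\|_F$ and $\|\cdot\|_2$, and $\bb{e}_1,\dots,\bb{e}_d$ is the standard
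basis of $\R^d$. Scalar functions act on $\cS^d$ through the spectral theorem.
In particular, $S_+$ and $S_-$ are the positive and negative parts of $S$. The
principal submatrix with index set $B$ is $S_B$, and $\mu_S$ is the empirical
distribution of the eigenvalues of $S$. For $h:\cS^d\to\R$, let $\|D^kh(S)\|$
be the norm of the $k$-th derivative as a $k$-linear form on
$(\cS^d,\|\cdot\|_F)$, and put $\cM_k(h):=\sup_S\|D^kh(S)\|$, as in \cite{GO}.
The letters $c$ and $C$ denote positive universal constants. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $s$.

\begin{definition}[Zolotarev distance]
Let $s=m+\beta$ with $m\in\{1,2\}$ and $\beta\in(0,1]$. For random elements
$\fU,\fV$ of $\cS^d$ with finite moments of order $s$, set
\[
[h]_s:=\sup_{S\neq S'}\frac{\|D^mh(S)-D^mh(S')\|}{\|S-S'\|_F^{\beta}},
\qquad
\zeta_s(\fU,\fV):=\sup_{h\in C^m(\cS^d),\,[h]_s\leq1}|\EE h(\fU)-\EE h(\fV)|.
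\]
We use the same notation with laws in place of random elements.
\end{definition}

We need three standard properties \cite{Rachev,Zol}. First, for sums of
independent terms, replacing one term at a time gives
\begin{equation}\label{eq:subadd}
\zeta_s\Big(\sum_j\fU_j,\sum_j\fV_j\Big)\leq\sum_j\zeta_s(\fU_j,\fV_j).
\end{equation}
Second, suppose that the moments of $\fU$ and $\fV$ agree up to order $m$.
Subtracting from $h$ its Taylor polynomial of degree $m$ at $0$, we may assume
that $\|Dh(S)\|\leq\|S\|_F^{s-1}$. Hence, for any coupling,
\begin{equation}\label{eq:coupling}
\zeta_s(\fU,\fV)\leq
\EE\big[\|\fU-\fV\|_F\,(\|\fU\|_F^{s-1}+\|\fV\|_F^{s-1})\big].
\end{equation}
Third, let $\mu,\nu$ be laws on $\R=\cS^1$ with equal means and finite
variances, and put $\pi_\mu(z):=\int(x-z)_+\,\mu(\rd x)$. If $f'$ is Lipschitz,
Taylor's formula gives
\begin{equation}\label{eq:line}
\int f\,\rd(\mu-\nu)=\int f''(\pi_\mu-\pi_\nu)\,\rd z,
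\qquad\text{so that}\qquad
\zeta_2(\mu,\nu)=\int|\pi_\mu-\pi_\nu|\,\rd z.
\end{equation}

Call $\alpha$ \emph{admissible} if $\alpha\geq1$ and
$\alpha\in\N\cup(d-1,\infty)$. For admissible $\alpha$ and
$\Sigma\in\cS^d_{++}$, the Wishart matrix
$\fW\sim\mathcal{W}_d(\alpha,\Sigma)$ has Laplace transform
$\EE e^{-\tr(U\fW)}=\det(I_d+2\Sigma U)^{-\alpha/2}$ and rank
\[
r:=\min\{d,\lceil\alpha\rceil\}\leq2\alpha.
\]
Bartlett's decomposition \cite[Section~3.2]{Muirhead}, which in the singular
case follows from Gram--Schmidt orthogonalization, represents $\fW$ as
$\Sigma^{1/2}\fT\fT^{\top}\Sigma^{1/2}$. Here $\fT$ is a $d\times r$ matrix
with independent entries, which are zero above the diagonal and standard normal
below it. The squares $\chi_j^2$ of its diagonal entries $\chi_j\geq0$ are
chi-square with $\alpha_j:=\alpha-j+1$ degrees of freedom.

The two random matrices to be compared are
\[
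\fY:=\frac{\fW-\alpha\Sigma}{\sqrt{\alpha}},
\qquad
\fZ:=\Sigma^{1/2}\,\frac{\mathfrak{G}+\mathfrak{G}^{\top}}{\sqrt2}\,\Sigma^{1/2},
\]
where $\mathfrak{G}$ has independent standard normal entries. They are centered
and have the same covariance. The law of $\fZ$ is
$\mathcal{SN}_{d\times d}(0,\sqrt2\,\Sigma,\sqrt2\,\Sigma)$ in the notation of
\cite{GO}, and it is the Gaussian orthogonal ensemble (GOE) when $\Sigma=I_d$.
Its Ornstein--Uhlenbeck generator is
\[
\cA f(S):=\Gamma f(S)-Df(S)[S],\qquad \Gamma f(S):=\EE D^2f(S)[\fZ,\fZ].
\]
Let $h\in C^2(\cS^d)$ have a Hessian of polynomial growth, and put
$h_u(S):=\EE h(uS+\sqrt{1-u^2}\,\fZ)$. Differentiating $\EE h_u(\fY)$ in $u$
and integrating by parts in $\fZ$ gives
\begin{equation}\label{eq:interp}
\EE h(\fY)-\EE h(\fZ)=-\int_0^1\EE[\cA h_u(\fY)]\,\frac{\rd u}{u},
\qquad\text{and clearly}\qquad [h_u]_s\leq u^s[h]_s.
\end{equation}
This is the semigroup solution of the Stein equation \cite[Section~3]{GO},
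written with $u=e^{-t}$.

\section{Zolotarev distances for the SN approximation}\label{sec:order}

Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $\Sigma$, and let
$t_j:=\lambda_j+\dots+\lambda_d$, with $t_{d+1}:=0$. Define
\[
\gamma_s:=\min\Big\{\frac12,\frac{3-s}{2}\Big\},
\qquad
\Phi_s:=\sum_{j=1}^{r}j^{\gamma_s-1}t_j^s\quad(1<s<3),
\qquad
\Phi_3:=\tr(\Sigma)^3.
\]

\begin{theorem}[Order of the Zolotarev distances]\label{thm:order}
Let $s\in(1,3]$. For all $d\geq1$, all admissible $\alpha$ and all
$\Sigma\in\cS^d_{++}$,
\[
\zeta_s(\fY,\fZ)\asymp\frac{\Phi_s}{\sqrt{\alpha}}.
\]
The lower bound remains true if $\fZ$ is replaced by any $\fZ'$ that has a
finite moment of order $s$ and the same law as $-\fZ'$. If $\alpha>d-1$ and
$s<3$, then $\Phi_s\asymp\sum_{j=1}^d j^{s+\gamma_s-1}\lambda_j^s$.
\end{theorem}

\begin{corollary}[Thresholds for the identity scale]\label{cor:identity}
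Let $\Sigma=I_d$. If $\alpha>d-1$ is admissible, then
\[
\zeta_s(\fY,\fZ)\asymp\frac{1}{\sqrt{\alpha}}\times
\begin{cases}
d^{\,s+1/2}, & 1<s\leq2,\\
d^{\,(s+3)/2}, & 2\leq s\leq3.
\end{cases}
\]
Along any sequence of pairs $(d,\alpha)$ with $\alpha$ admissible,
$\zeta_s(\fY,\fZ)\to0$ if and only if $\alpha/d^{\min\{2s+1,\,s+3\}}\to\infty$.
\end{corollary}

\begin{remark}
The thresholds for $\zeta_2$ and $\zeta_3$ are thus $d^5$ and $d^6$. Since
$\Phi_2\leq2\sqrt d\,\tr(\Sigma)^2$, the theorem contains, up to a constant,
the bound on $\zeta_2$ that is implicit in \cite{GO}. That bound has the right
order when $\Sigma$ has a bounded condition number, but it can be too large by
a factor of order $\sqrt d$ when the eigenvalues decay.
\end{remark}

\begin{remark}
For $\alpha\in\N$, the theorem extends with $r=\alpha$ to a trace-class
covariance $\Sigma$ on a separable Hilbert space. Indeed, compressing to the
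first $d$ eigenvectors cannot increase $\zeta_s$, and the expectations of each
test function converge as $d\to\infty$ by dominated convergence. For
$\lambda_j=j^{-p}$ and $\alpha\geq2$, the order of $\zeta_2$ in $\alpha$ is
therefore $\alpha^{-1/2}$ if $p>5/4$, $\alpha^{-1/2}\log\alpha$ if $p=5/4$, and
$\alpha^{2-2p}$ if $1<p<5/4$.
\end{remark}

\section{Exact constants, with an application to the generator comparison}
\label{sec:const}

For orthogonally invariant laws with concentrated eigenvalues, the computation
of $\zeta_2$ reduces to the line. For a random element $\fU$ of $\cS^d$, let
$\bar\mu_{\fU}:=\EE\mu_{\fU}$, and let $V(\fU)$ be the sum of the variances of
its ordered eigenvalues.

\begin{proposition}[Reduction to the mean spectral measure]\label{prop:invariant}
Let $\fU,\fV$ be square-integrable random elements of $\cS^d$ with the same
mean, whose laws are invariant under orthogonal conjugation. Then
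\[
0\leq\zeta_2(\fU,\fV)-d\,\zeta_2(\bar\mu_{\fU},\bar\mu_{\fV})\leq V(\fU)+V(\fV).
\]
\end{proposition}

The proof uses a common upper bound in the convex order. The link between
$\zeta_2$ in several dimensions and such upper bounds is due to Bo{\l}botowski
and Bouchitt\'e \cite{BB}, although we do not need their duality theorem.

Let $\nu_0$ be the semicircle law on $[-2,2]$. For $y>0$, let $\nu_y$ be the
image under $x\mapsto(x-1)/\sqrt y$ of the Marchenko--Pastur law with mean $1$
and variance $y$.

\begin{theorem}[Exact asymptotics of $\zeta_2$]\label{thm:two}
Let $\Sigma=I_d$ and $d\to\infty$, with $\alpha$ admissible and
$d/\alpha\to y\in[0,\infty)$.
\begin{enumerate}
\item[(a)] If $y>0$, then $d^{-2}\zeta_2(\fY,\fZ)\to\zeta_2(\nu_y,\nu_0)>0$,
where the limit is given by \eqref{eq:line}.
\item[(b)] If $y=0$, then
\[
\zeta_2(\fY,\fZ)\sim\EE\|\fY_+\|_F^2-\EE\|\fZ_+\|_F^2
\sim\frac{8}{15\pi}\,\frac{d^{5/2}}{\sqrt{\alpha}}.
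\]
Thus $h_\star(S):=(\|S_+\|_F^2-\|S_-\|_F^2)/2$ is an asymptotically optimal
test function.
\end{enumerate}
\end{theorem}

We now return to the Wasserstein bound of \cite[Section~4]{GO}. Consider the
Stein discrepancy
\[
\mathcal{D}:=\sup\{|\EE\cA f(\fY)|:f\in C^2(\cS^d),\ \cM_2(f)\leq1\}.
\]
For $\Sigma=I_d$, the proof in \cite{GO} has two steps. A bound on the Hessian
of the solution of the Stein equation shows that the Wasserstein distance is at
most $\mathcal{D}/\sqrt\pi$. The generator comparison then shows that
$\mathcal{D}\leq d(d+1)^{3/2}/\sqrt\alpha$.

\begin{proposition}[Limit of the generator comparison]\label{prop:disc}
Let $\Sigma=I_d$. For all $d$ and all admissible $\alpha>d-1$, we have
$\mathcal{D}\geq c\,d^{5/2}/\sqrt\alpha$. If $d\to\infty$ and $d/\alpha\to0$,
then
\[
\mathcal{D}\sim\frac{8}{5\pi}\,\frac{d^{5/2}}{\sqrt{\alpha}}.
\]
\end{proposition}

\begin{remark}
In this regime, the second step of \cite{GO} can be improved by the factor
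$8/(5\pi)\approx0.51$ and no further. The factor $d$ that separates their bound
from the Wasserstein bound of \cite{NZ} is lost in the first step.
\end{remark}

\begin{theorem}[Exact constant for $\zeta_3$]\label{thm:three}
For all $d\geq1$, all real $\alpha\geq d$ and all $\Sigma\in\cS^d_{++}$,
\[
1\leq\frac{6\sqrt{\alpha}\,\zeta_3(\fY,\fZ)}{\tr(\Sigma)^3}
\leq1+C\,\frac{\|\Sigma\|_F}{\tr(\Sigma)}.
\]
\end{theorem}

We do not determine the exact constants for noninteger $s$, nor for $s=2$ with
a general scale matrix.

\section{Proofs}\label{sec:proofs}

Orthogonal conjugation is an isometry of $\cS^d$, so we assume that
$\Sigma=\diag(\lambda_1,\dots,\lambda_d)$. Let $\bb{x}\sim\mathcal{N}_d(0,\Sigma)$
and $\xi:=\bb{x}\bb{x}^{\top}-\Sigma$. By the form of the Laplace transform,
the cumulants of $\fW$ are $\alpha$ times those of $\bb{x}\bb{x}^{\top}$.
Wick's formula therefore gives
\begin{equation}\label{eq:moments}
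\begin{gathered}
\EE\|\fY\|_F^2=\EE\|\xi\|_F^2=\tr(\Sigma)^2+\tr(\Sigma^2),\\
\sqrt\alpha\,\EE\tr(\fY^3)=\EE\tr(\xi^3)
=\tr(\Sigma)^3+3\tr(\Sigma)\tr(\Sigma^2)+4\tr(\Sigma^3).
\end{gathered}
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:order} and Corollary~\ref{cor:identity}}

\paragraph{Step 1: a dyadic form of $\Phi_s$.}
Write $\gamma=\gamma_s$ and $N:=\lfloor\log_2r\rfloor$. For $0\leq a\leq N$, let
\[
w_a:=2^a\lambda_{2^a},\qquad
\tau_a:=w_a+\dots+w_N+t_{r+1},\qquad
J_a:=\{j\leq r:2^a\leq j<2^{a+1}\}.
\]
Since the eigenvalues are nonincreasing and $r\leq2\alpha$,
\begin{equation}\label{eq:block}
t_j\leq\tau_a,\qquad\lambda_j\leq2^{-a}\tau_a,\qquad1/\alpha\leq2^{1-a}
\qquad(j\in J_a).
\end{equation}
We claim that, for $s<3$,
\begin{equation}\label{eq:dyadic}
\Phi_s\leq\sum_{a=0}^N2^{a\gamma}\tau_a^s
\lesssim\sum_{a=0}^N2^{a\gamma}w_a^s+r^{\gamma}t_{r+1}^s
\lesssim\Phi_s.
\end{equation}
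The first inequality follows from \eqref{eq:block}. For the second, apply
Young's convolution inequality in $\ell^s$ to
\[
2^{a\gamma/s}\sum_{b\geq a}w_b=\sum_{b\geq a}2^{-(b-a)\gamma/s}\,2^{b\gamma/s}w_b,
\]
and note that $\sum_{a\leq N}2^{a\gamma}\lesssim r^\gamma$ because $\gamma>0$.
For the third, use $w_a\leq t_1$ when $a\leq1$, and $w_a\leq2t_j$ for
$2^{a-2}<j\leq2^{a-1}$ when $a\geq2$. Also $t_{r+1}\leq t_j$ for $j\leq r$, and
$r^\gamma\leq\sum_{j\leq r}j^{\gamma-1}$. This proves \eqref{eq:dyadic}. If
$\alpha>d-1$, then $r=d$, and the last assertion of the theorem follows from
\eqref{eq:dyadic} by Cauchy condensation.

\paragraph{Step 2: a coupling.}
Let $\bb{x}_j:=\sum_{i>j}\sqrt{\lambda_i}\,\fT_{ij}\bb{e}_i$. The columns of
$\fT$ give a decomposition $\fY=\sum_{j\leq r}\fY_j$ into independent centered
terms, where
\begin{equation}\label{eq:bartlett}
\sqrt\alpha\,\fY_j=\lambda_j(\chi_j^2-\alpha_j)\bb{e}_j\bb{e}_j^{\top}
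+\sqrt{\lambda_j}\,\chi_j(\bb{e}_j\bb{x}_j^{\top}+\bb{x}_j\bb{e}_j^{\top})
+(\bb{x}_j\bb{x}_j^{\top}-\EE\bb{x}_j\bb{x}_j^{\top}).
\end{equation}
The three terms are uncorrelated and occupy disjoint sets of entries.

By \cite[Proposition~3.1]{LNP}, a centered variable with Stein kernel $\kappa$
can be coupled to a standard normal variable with mean square error at most
$\EE(\kappa-1)^2$. The Stein kernel of $(\chi_j^2-\alpha_j)/\sqrt{2\alpha_j}$
is $\chi_j^2/\alpha_j$. Hence the standard normal quantile transform $\eta_j$
of $\chi_j$ satisfies
$\EE(\chi_j^2-\alpha_j-\sqrt{2\alpha_j}\,\eta_j)^2\leq4$. Moreover,
$\EE(\chi_j-\sqrt{\alpha_j})^2\leq\EE(\chi_j^2-\alpha_j)^2/\alpha_j=2$. Let
$\mathfrak{G}_j$ be a centered Gaussian matrix with the covariance of
$\bb{x}_j\bb{x}_j^{\top}$, independent of everything else, and set
\[
\sqrt\alpha\,\fZ_j:=\lambda_j\sqrt{2\alpha_j}\,\eta_j\bb{e}_j\bb{e}_j^{\top}
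+\sqrt{\lambda_j\alpha_j}\,(\bb{e}_j\bb{x}_j^{\top}+\bb{x}_j\bb{e}_j^{\top})
+\mathfrak{G}_j.
\]
The pairs $(\fY_j,\fZ_j)$ are independent, and $\fZ_j$ is centered Gaussian
with the covariance of $\fY_j$. Thus $\sum_j\fZ_j$ has the law of $\fZ$. By
\eqref{eq:moments}, $\EE\|\mathfrak{G}_j\|_F^2\leq2t_{j+1}^2$, and so
\begin{equation}\label{eq:close}
\alpha\,\EE\|\fY_j-\fZ_j\|_F^2
\leq4\lambda_j^2+4\lambda_jt_{j+1}+4t_{j+1}^2\leq4t_j^2.
\end{equation}
In particular, under this coupling,
\begin{equation}\label{eq:W2}
\EE\|\fY-\fZ\|_F^2\leq4d^3/\alpha\qquad\text{if }\Sigma=I_d.
\end{equation}
Since $\alpha_j\leq\alpha$ and $\alpha\geq1$, the $L^4$ norms of $\chi_j$ and
$\chi_j^2-\alpha_j$ are at most $C\sqrt\alpha$. The $L^8$ norm of the length of
$\bb{x}_j$ is at most $C\sqrt{t_j}$. Therefore
\begin{equation}\label{eq:size}
\big(\EE\|\fY_j\|_F^4+\EE\|\fZ_j\|_F^4\big)^{1/2}
\leq C(\lambda_jt_j+t_j^2/\alpha).
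\end{equation}

\paragraph{Step 3: the upper bound.}
Let $s\leq2$, and put $\fU_a:=\sum_{j\in J_a}\fY_j$ and
$\fV_a:=\sum_{j\in J_a}\fZ_j$. Independence, \eqref{eq:block}, \eqref{eq:close}
and \eqref{eq:size} give
\[
\EE\|\fU_a\|_F^2=\EE\|\fV_a\|_F^2\leq C\tau_a^2,
\qquad
\EE\|\fU_a-\fV_a\|_F^2\leq2^{a+2}\tau_a^2/\alpha.
\]
By \eqref{eq:coupling} and the Cauchy--Schwarz and Jensen inequalities,
$\zeta_s(\fU_a,\fV_a)\lesssim2^{a/2}\tau_a^s/\sqrt\alpha$. Now apply
\eqref{eq:subadd} and \eqref{eq:dyadic}.

For $2<s\leq3$, we do not group the columns. Since $2(s-1)\leq4$, the same
inequalities give
\[
\zeta_s(\fY,\fZ)\lesssim\frac1{\sqrt\alpha}\sum_{j\leq r}
t_j\,(\lambda_jt_j+t_j^2/\alpha)^{(s-1)/2}.
\]
If $s=3$, the sum is at most $(1+r/\alpha)t_1^3\leq3\Phi_3$. If $s<3$, then by
\eqref{eq:block} the terms with $j\in J_a$ contribute at most a constant times
$2^{a(3-s)/2}\tau_a^s$, and \eqref{eq:dyadic} applies again.

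\paragraph{Step 4: a test function for the identity scale.}
All the test functions in the rest of this proof are odd. They have mean zero
under every law that is symmetric about the origin, so it suffices to bound
$\EE h(\fY)$ from below. The function $h(S)=\tr(S^3)/6$ has $[h]_3\leq1$, and
\eqref{eq:moments} gives
\begin{equation}\label{eq:cubic}
\EE h(\fY)\geq\frac{\tr(\Sigma)^3}{6\sqrt\alpha}.
\end{equation}
This settles $s=3$, and we assume from now on that $s<3$.

By Duhamel's formula, the $k$-th derivative of $S\mapsto e^{\mathrm{i}S}$ in
directions $U_1,\dots,U_k$ is an average of products of these matrices with
unitary matrices. Its Frobenius norm is thus at most $\prod_l\|U_l\|_F$. The
gradient of $\tr\sin S$ is $\cos S$, so the second and third derivatives of
$\tr\sin S$ have norm at most $1$. Hence, for $\varepsilon\in(0,1)$, the
function $g_n(S):=-n\tr\sin(\varepsilon S/\sqrt n)$ on $\cS^n$ satisfies
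\begin{equation}\label{eq:gn}
\cM_1(g_n)\leq n,\qquad\cM_2(g_n)\leq1,\qquad\cM_3(g_n)\leq n^{-1/2}.
\end{equation}
Let $n\leq r$, and let $\fX$ and $\fX'$ be the versions of $\fY$ and $\fZ$ with
scale $I_n$, coupled as in \eqref{eq:W2}. We claim that, for a suitable
universal $\varepsilon$,
\begin{equation}\label{eq:gnlower}
\EE g_n(\fX)\geq c\,n^{5/2}/\sqrt\alpha.
\end{equation}

For a unit vector $\bb{v}$, the variable
$\alpha+\sqrt\alpha\,\bb{v}^{\top}\fX\bb{v}$ is chi-square with $\alpha$
degrees of freedom. Since $n\leq2\alpha$, Bernstein's inequality bounds the
probability that $|\bb{v}^{\top}\fX\bb{v}|>z\sqrt n$ by $2e^{-cnz}$ for
$z\geq1$. A union bound over a $1/4$-net of the sphere with at most $9^n$
points gives $\EE\|\fX\|_2^8\leq Cn^4$. The same bound holds for $\fX'$.

Let $\rho(x):=\sin x-x+x^3/6$. This function is odd and $|\rho'(x)|\leq x^4$.
Thus $\EE\tr\rho(\varepsilon\fX'/\sqrt n)=0$, and the mean value theorem, the
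Cauchy--Schwarz inequality and \eqref{eq:W2} give
\[
|\EE\tr\rho(\varepsilon\fX/\sqrt n)|
\leq\frac{\varepsilon^5}{n^2}\,
\EE\big[\|\fX-\fX'\|_F(\|\fX\|_2^4+\|\fX'\|_2^4)\big]
\leq C\varepsilon^5\frac{n^{3/2}}{\sqrt\alpha}.
\]
Since $\EE\tr\fX=0$ and $\EE\tr(\fX^3)\geq n^3/\sqrt\alpha$, we obtain
$\EE g_n(\fX)\geq(\varepsilon^3/6-C\varepsilon^5)n^{5/2}/\sqrt\alpha$. This
proves \eqref{eq:gnlower}.

\paragraph{Step 5: combining diagonal blocks.}
For $0\leq a\leq N$, let $B_a:=\{j\in\N:2^{a-1}<j\leq2^a\}$. These sets are
disjoint, and their sizes satisfy $2^{a-1}\leq n_a\leq2^a\leq r$. Define
\[
H_a(S):=\lambda_{2^a}^2\,
g_{n_a}\big(\Sigma_{B_a}^{-1/2}S_{B_a}\Sigma_{B_a}^{-1/2}\big).
\]
The eigenvalues of $\Sigma_{B_a}$ are at least $\lambda_{2^a}$. So
\eqref{eq:gn} and \eqref{eq:gnlower} give
\begin{equation}\label{eq:Ha}
\cM_1(H_a)\leq w_a,\quad\cM_2(H_a)\leq1,\quad
\cM_3(H_a)\leq\frac{2^{(a+1)/2}}{w_a},\quad
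\EE H_a(\fY)\geq c\,\frac{2^{a/2}w_a^2}{\sqrt\alpha}.
\end{equation}
We now construct $h$ such that
\begin{equation}\label{eq:head}
[h]_s\lesssim1,\qquad
\EE h(\fY)\gtrsim\frac1{\sqrt\alpha}\sum_{a=0}^N2^{a\gamma}w_a^s.
\end{equation}
If $s=2$, take $h:=\sum_aH_a$. The summands depend on disjoint sets of entries,
so the Hessian of $h$ is block diagonal and has norm at most $1$.

If $s\neq2$, write $s=m+\beta$ with $0<\beta<1$. Put $\ell_a:=w_a$ if $s<2$,
and $\ell_a:=2^{-a/2}w_a$ if $s>2$. Then
\begin{equation}\label{eq:weights}
\ell_a^{s-2}\,2^{a/2}w_a^2=2^{a\gamma}w_a^s=2^{a(m-1/2)}\ell_a^s.
\end{equation}
Partition $\{0,\dots,N\}$ according to the value of
$\lfloor\log_2\ell_a\rfloor$. Let $\mathcal{I}$ consist of the largest element
of each class, and take $h:=\sum_{a\in\mathcal{I}}\ell_a^{s-2}H_a$. Each
interval $[2^k,2^{k+1})$, $k\in\mathbb{Z}$, contains $\ell_a$ for at most one
$a\in\mathcal{I}$. Hence, with $z:=\|S-S'\|_F$, \eqref{eq:Ha} gives
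\[
\|D^mh(S)-D^mh(S')\|
\leq2\sum_{a\in\mathcal{I}}\ell_a^{\beta}\min\{1,z/\ell_a\}\lesssim z^\beta.
\]
By the last expression in \eqref{eq:weights}, the sum of $2^{a\gamma}w_a^s$
over a class is at most a constant times the term of its largest element. This
proves \eqref{eq:head}.

\paragraph{Step 6: the singular part.}
In view of \eqref{eq:dyadic} and \eqref{eq:head}, it remains to prove a lower
bound of order $r^\gamma t^s/\sqrt\alpha$, where $t:=t_{r+1}$. We may assume
that $r<d$, so that $\alpha=r$ is an integer. Let $\delta\in(0,1)$ be a
universal constant, to be chosen. If $\alpha\lambda_r\geq\delta t$, then
$w_N\geq\delta t/2$, and \eqref{eq:head} suffices.

Otherwise, let $B:=\{r+1,\dots,d\}$ and $\ell:=t/\sqrt\alpha$. Then
$\|\Sigma_B\|_2\leq\delta t/\alpha$. Consequently $B$ has at least $\alpha$
elements and $\|\Sigma_B\|_F^2\leq\delta t^2/\alpha$. We can write
$\fY_B=\ell\,\Xi\Xi^{\top}-\sqrt\alpha\,\Sigma_B$, where $\Xi$ has $\alpha$
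independent $\mathcal{N}(0,\Sigma_B/t)$ columns. Let $P$ be the orthogonal
projection onto the range of $\Xi$, which has dimension $\alpha$. Then
\[
\EE\|\Xi\Xi^{\top}-P\|_F^2=\EE\|\Xi^{\top}\Xi-I_\alpha\|_F^2
=\alpha(\alpha+1)\|\Sigma_B\|_F^2/t^2\leq2\delta\alpha,
\]
and hence $\EE\|\fY_B-\ell P\|_F\leq3\sqrt\delta\,t$.

Fix a smooth compactly supported $\omega:\R\to\R$ with $\omega(1)=1$, and define
on $\cS^{d-r}$
\[
F(S):=\ell^2\tr\{S/\ell-\sin(S/\ell)\},\qquad
h(S):=F(S)\,\omega(\|S\|_F^2/t^2).
\]
We have $F(0)=0$, $DF(0)=0$, $\cM_2(F)\leq1$ and $\cM_3(F)\leq1/\ell$. The
second factor of $h$ is supported in a ball of radius $Ct$, and its $k$-th
derivative has norm at most $Ct^{-k}$ for $k\leq3$. Since $\ell\leq t$,
Leibniz's rule gives $\cM_1(h)\leq Ct$, $\cM_2(h)\leq C$ and
$\cM_3(h)\leq C/\ell$. Therefore $[h]_s\lesssim t^{2-s}$ if $s\leq2$, and
$[h]_s\lesssim\ell^{2-s}$ if $s>2$.

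Finally, $h(\ell P)=(1-\sin1)t^2$. So
$\EE h(\fY_B)\geq(1-\sin1-C\sqrt\delta)t^2\geq ct^2$ for small enough $\delta$.
Dividing by $[h]_s$ gives a lower bound of order $\alpha^{\gamma-1/2}t^s$ in
both cases. The theorem is proved.

The corollary follows by taking $\lambda_j=1$. For the assertion about
sequences, note that if $\alpha\leq d-1$, then
$\Phi_s/\sqrt\alpha\geq d^s/\sqrt\alpha\geq1$. \qed

\subsection{Proof of Proposition~\ref{prop:invariant}}

Let $f'$ be $1$-Lipschitz. The gradient of $\tr f(S)$ is $f'(S)$. If $S$ and
$S'$ have orthonormal eigenpairs $(x_i,\bb{u}_i)$ and $(x_j',\bb{u}_j')$, then
\begin{equation}\label{eq:linear}
\|f'(S)-f'(S')\|_F^2
=\sum_{i,j}\{f'(x_i)-f'(x_j')\}^2(\bb{u}_i^{\top}\bb{u}_j')^2\leq\|S-S'\|_F^2.
\end{equation}
Thus $[\tr f]_2\leq1$, which gives the first inequality.

For the second, let $[h]_2\leq1$, and put
$\bar h(\bb{v}):=\EE h(O\diag(\bb{v})O^{\top})$ with $O$ a Haar orthogonal
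matrix. This is a symmetric function on $\R^d$ with a $1$-Lipschitz gradient.
Let $\bb{a}$ and $\bb{b}$ be the means of the ordered eigenvalue vectors of
$\fU$ and $\fV$. Invariance and Taylor expansions at $\bb{a}$ and $\bb{b}$ give
\begin{equation}\label{eq:freeze}
|\EE h(\fU)-\bar h(\bb{a})|\leq V(\fU)/2,\qquad
|\EE h(\fV)-\bar h(\bb{b})|\leq V(\fV)/2.
\end{equation}

Write $\pi_{\bb{v}}(z):=\sum_i(v_i-z)_+$. The function
$\max\{\pi_{\bb{a}},\pi_{\bb{b}}\}$ is convex and piecewise linear with integer
slopes. It vanishes near $+\infty$, and it equals $\sum_i(a_i-z)=\sum_i(b_i-z)$
near $-\infty$. It is therefore $\pi_{\bb{q}}$ for some $\bb{q}\in\R^d$ with
the same sum as $\bb{a}$ and $\bb{b}$. By the Hardy--Littlewood--P\'olya and
Rado characterizations of majorization \cite[Chapter~4]{MOA}, both $\bb{a}$ and
$\bb{b}$ are convex combinations of permutations of $\bb{q}$. The functions
$|\bb{v}|^2/2\pm\bar h(\bb{v})$ are symmetric and convex, so
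\[
\tfrac12|\bb{a}|^2+\bar h(\bb{a})\leq\tfrac12|\bb{q}|^2+\bar h(\bb{q}),
\qquad
\tfrac12|\bb{b}|^2-\bar h(\bb{b})\leq\tfrac12|\bb{q}|^2-\bar h(\bb{q}).
\]
Adding these and using \eqref{eq:line} with $f(x)=x^2/2$, we get
\[
\bar h(\bb{a})-\bar h(\bb{b})
\leq\int(2\pi_{\bb{q}}-\pi_{\bb{a}}-\pi_{\bb{b}})\,\rd z
=\int|\pi_{\bb{a}}-\pi_{\bb{b}}|\,\rd z=:I.
\]
By \eqref{eq:freeze}, $\zeta_2(\fU,\fV)\leq I+\{V(\fU)+V(\fV)\}/2$. On the
other hand, $\bar h(\bb{a})-\bar h(\bb{b})=I$ when $h=\tr f$ with
$f''=\operatorname{sign}(\pi_{\bb{a}}-\pi_{\bb{b}})$. Applying
\eqref{eq:freeze} to this $h$ gives
$I\leq d\,\zeta_2(\bar\mu_{\fU},\bar\mu_{\fV})+\{V(\fU)+V(\fV)\}/2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}(a)}

Each ordered eigenvalue is $1$-Lipschitz for $\|\cdot\|_F$, so the Gaussian
Poincar\'e inequality gives $V(\fZ)\leq2d$. Every chi distribution satisfies a
Poincar\'e inequality with constant at most $1$, by the spectral gap of the
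Laguerre operator \cite[Section~2.7]{BGL}. The same is then true of the joint
law of the entries of $\fT$. Its singular values $\sigma_i$ are $1$-Lipschitz,
so $\Var(\sigma_i^2)\leq4\EE\sigma_i^2$ and
$V(\fY)\leq4\EE\tr(\fW)/\alpha=4d$. By Proposition~\ref{prop:invariant} and
scaling,
\[
0\leq d^{-2}\zeta_2(\fY,\fZ)
-\zeta_2(\bar\mu_{\fY/\sqrt d},\bar\mu_{\fZ/\sqrt d})\leq6/d.
\]

The theorems of Marchenko--Pastur and Wigner \cite{BS} state that
$\bar\mu_{\fY/\sqrt d}\to\nu_y$ and $\bar\mu_{\fZ/\sqrt d}\to\nu_0$ weakly. The
former extends to noninteger $\alpha$. Indeed, adding independent chi-square
variables to the $\chi_j^2$ couples the Bartlett factors for $\alpha$ and
$\lceil\alpha\rceil$ with mean squared Frobenius distance at most $d$. After
division by $\sqrt\alpha$, their singular values thus have the same limiting
distribution.

Both mean spectral measures are centered and have second moment $1+1/d$, while
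$\nu_y$ and $\nu_0$ are centered and have second moment $1$. The convergence
therefore holds in the quadratic Wasserstein distance, and hence in $\zeta_2$
by \eqref{eq:coupling}. The triangle inequality completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:two}(b) and Proposition~\ref{prop:disc}}

The error term $6d$ in the preceding proof is too large when $\alpha$ is of
order $d^3$ or more, so we use Stein's method instead. Until the last paragraph
of this subsection, $\Sigma=I_d$, $d\to\infty$ and $d/\alpha\to0$. In
particular, we may assume that $\alpha>d$.

\paragraph{Step 1: integration by parts.}
Let $E_{ij}:=\bb{e}_i\bb{e}_j^{\top}+\bb{e}_j\bb{e}_i^{\top}$ and
$\partial_{ij}F:=DF[E_{ij}]$. For $F\in C^1(\cS^d)$ with a bounded gradient,
\begin{equation}\label{eq:ibp}
\begin{gathered}
\EE[\fZ_{ij}F(\fZ)]=\EE\,\partial_{ij}F(\fZ),\\
\EE[\fY_{ij}F(\fY)]=\EE\,\partial_{ij}F(\fY)
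+\frac1{\sqrt\alpha}\sum_k\EE[\fY_{jk}\partial_{ik}F(\fY)].
\end{gathered}
\end{equation}
The second formula is a form of the Stein--Haff identity \cite{Haff}. To check
it, let $Q:=I_d+\theta\bb{e}_i\bb{e}_j^{\top}$, so that
$Q\fW Q^{\top}\sim\mathcal{W}_d(\alpha,QQ^{\top})$. Differentiate
$\EE G(Q\fW Q^{\top})$ at $\theta=0$, once directly and once through the
density. This gives
$\sum_k\EE[\fW_{jk}\partial_{ik}G(\fW)]=\EE[(\fW-\alpha I_d)_{ij}G(\fW)]$,
which is the claim after rescaling.

For $A,S\in\cS^d$, define
\[
T_f(S;A):=\frac12\sum_{i,j,k}A_{jk}\,D^2f(S)[E_{ij},E_{ik}].
\]
This is $2\tr\{A\nabla I_d\nabla f(S)\}$ in the notation of \cite{GO}, and it
does not depend on the choice of orthonormal basis of $\R^d$. Let
$\cM_2(f)\leq1$. Using $Df(S)[S]=\frac12\sum_{i,j}S_{ij}\partial_{ij}f(S)$,
$\Gamma f=\frac12\sum_{i,j}\partial_{ij}^2f$ and \eqref{eq:ibp}, we recover the
generator comparison
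\begin{equation}\label{eq:comparison}
\EE\cA f(\fY)=-\alpha^{-1/2}\,\EE T_f(\fY;\fY).
\end{equation}
Working in an eigenbasis of $A$, as in \cite{GO}, gives
\begin{equation}\label{eq:crude}
|T_f(S;A)|\leq(d+1)\sqrt d\,\|A\|_F.
\end{equation}

\paragraph{Step 2: a regression estimate.}
Take $\fY$ and $\fZ$ independent. For $u\in[0,1]$, put $v:=\sqrt{1-u^2}$ and
$\fX_u:=u\fY+v\fZ$. If $h\in C^2(\cS^d)$ and $\cM_2(h)\leq1$, then
\eqref{eq:interp} and \eqref{eq:comparison} give
\begin{equation}\label{eq:path}
\sqrt\alpha\,\{\EE h(\fY)-\EE h(\fZ)\}=\int_0^1u\,\EE T_h(\fX_u;\fY)\,\rd u.
\end{equation}
We replace $\fY$ by $u\fX_u$ on the right, following the representation of the
score by a Stein kernel in \cite{LNP,NPS}. We have
$\fY-u\fX_u=v^2\fY-uv\fZ$. For $F\in C_c^\infty(\cS^d)$, \eqref{eq:ibp} yields
\[
\EE[(\fY-u\fX_u)_{ij}F(\fX_u)]
=\frac{uv^2}{\sqrt\alpha}\sum_k\EE[\fY_{jk}\partial_{ik}F(\fX_u)]
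=\frac{uv}{\sqrt\alpha}\,\EE[(\fZ\fY)_{ij}F(\fX_u)].
\]
Thus $\EE[\fY-u\fX_u\mid\fX_u]=uv\,\alpha^{-1/2}\,\EE[\fZ\fY\mid\fX_u]$.
Moreover, $\EE\|\fZ\fY\|_F^2=d(d+1)^2$. Since $T_h(S;A)$ is linear in $A$,
\eqref{eq:crude} shows that the replacement changes \eqref{eq:path} by at most
$d(d+1)^2/\sqrt\alpha=o(d^{5/2})$. Hence, uniformly in $h$,
\begin{equation}\label{eq:path2}
\sqrt\alpha\,\{\EE h(\fY)-\EE h(\fZ)\}
=\int_0^1u^2\,\EE T_h(\fX_u;\fX_u)\,\rd u+o(d^{5/2}).
\end{equation}

\paragraph{Step 3: invariant test functions.}
The laws of $\fY$ and $\fZ$ and the operator $\cA$ are orthogonally invariant.
By mollifying and then averaging over the orthogonal group, we may restrict the
suprema defining $\zeta_2(\fY,\fZ)$ and $\mathcal{D}$ to invariant functions
$h\in C^2(\cS^d)$ with $\cM_2(h)\leq1$.

Let $h$ be such a function, and let $S=\diag(x_1,\dots,x_d)$ have distinct
entries. Invariance under diagonal sign matrices shows that
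$\nabla h(S)=\diag(p_1,\dots,p_d)$. Differentiate the identity
$\nabla h(OSO^{\top})=O\nabla h(S)O^{\top}$ along the rotations of the $(i,j)$
plane, $i\neq j$. It follows that $E_{ij}$ is an eigenvector of the Hessian,
with eigenvalue $(p_i-p_j)/(x_i-x_j)$. In particular
$|p_i-p_j|\leq|x_i-x_j|$, so $p_i=\sqrt d\,\varphi_S(x_i/\sqrt d)$ for some
$1$-Lipschitz function $\varphi_S$. Furthermore,
\[
T_h(S;S)=\sum_{i<j}(x_i+x_j)\frac{p_i-p_j}{x_i-x_j}
+\frac12\sum_ix_i\,\partial_{ii}^2h(S).
\]
For a law $\mu$ on $\R$ with a finite mean, define
\[
K_\mu(z):=\iint_{x'<z<x}\frac{x+x'}{x-x'}\,\mu(\rd x)\mu(\rd x'),
\qquad\text{so that}\qquad
\|K_\mu\|_{L^1}\leq\int|x|\,\mu(\rd x).
\]
Writing each difference $p_i-p_j$ as an integral of $\varphi_S'$ gives
\begin{equation}\label{eq:spectral}
\Big|T_h(S;S)-d^{5/2}\int\varphi_S'\,K_{\mu_{S/\sqrt d}}\,\rd z\Big|
\leq2\sqrt d\,\|S\|_F.
\end{equation}
By invariance, this holds for every $S$ with distinct eigenvalues, and hence
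almost surely for $S=\fX_u$. If $h(S)=d\tr f(S/\sqrt d)$, we can take
$\varphi_S=f'$.

\paragraph{Step 4: the limiting kernel.}
Let $\mu_u:=\mu_{\fX_u/\sqrt d}$. We claim that, for each $u\in[0,1]$,
\begin{equation}\label{eq:kernel}
\EE\|K_{\mu_u}-K_{\nu_0}\|_{L^1}\to0,
\qquad
K_{\nu_0}(z)=\frac{z(4-z^2)_+^{3/2}}{8\pi},
\qquad
\|K_{\nu_0}\|_{L^1}=\frac8{5\pi}.
\end{equation}
By \eqref{eq:W2}, $\fX_u$ can be coupled to a GOE matrix with mean square error
at most $4d^3/\alpha=o(d^2)$. By the Hoffman--Wielandt inequality and Wigner's
theorem, $\mu_u\to\nu_0$ in probability in the Wasserstein distance of order
one.

The map $\mu\mapsto K_\mu\in L^1(\R)$ is continuous at $\nu_0$ for this
distance. Indeed, $K_\mu$ is the integral against $\mu\otimes\mu$ of the
$L^1(\R)$-valued function equal to $\frac{x+x'}{x-x'}\mathbf{1}_{(x',x)}$ if
$x'<x$ and to $0$ otherwise. This function has norm at most $|x|+|x'|$. It is
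continuous off the diagonal, which is a null set for $\nu_0\otimes\nu_0$.
Continuity then follows from Skorokhod's representation and uniform
integrability. Since $\EE\|K_{\mu_u}\|_{L^1}^2\leq1+1/d$, we obtain the
convergence in \eqref{eq:kernel}, and the expectations are bounded uniformly in
$u$ and $d$.

For $|x|<2$, the principal value of $\int(x-x')^{-1}\nu_0(\rd x')$ is $x/2$.
Hence, for smooth $\varphi$,
\[
\int\varphi'K_{\nu_0}\,\rd z
=\frac12\iint(x+x')\frac{\varphi(x)-\varphi(x')}{x-x'}\,
\nu_0(\rd x)\nu_0(\rd x')
=\int\varphi(x)(x^2-1)\,\nu_0(\rd x).
\]
The derivative of $x(4-x^2)^{3/2}/(8\pi)$ is $-(x^2-1)\sqrt{4-x^2}/(2\pi)$,
so an integration by parts identifies $K_{\nu_0}$. Its norm follows from
$\int_0^2z(4-z^2)^{3/2}\,\rd z=32/5$.

\paragraph{Step 5: conclusion.}
Since $|\varphi_S'|\leq1$ and $\EE\|\fX_u\|_F\leq d+1$,
\eqref{eq:path2}--\eqref{eq:kernel} give
\[
\limsup\frac{\sqrt\alpha}{d^{5/2}}\,\zeta_2(\fY,\fZ)
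\leq\frac13\cdot\frac8{5\pi}.
\]
Conversely, let $f_\varepsilon(x):=\int_0^x\sqrt{z^2+\varepsilon^2}\,\rd z$ and
$h^\varepsilon(S):=d\tr f_\varepsilon(S/\sqrt d)$. This function is smooth and
invariant, and $\cM_2(h^\varepsilon)\leq1$ by \eqref{eq:linear}. The same three
displays give
\[
\frac{\sqrt\alpha}{d^{5/2}}\{\EE h^\varepsilon(\fY)-\EE h^\varepsilon(\fZ)\}
=\frac13\int f_\varepsilon''\,K_{\nu_0}\,\rd z+o(1),
\]
uniformly in $\varepsilon>0$. Let $\varepsilon\to0$ with $d$ fixed. Then
$h^\varepsilon\to h_\star$ and $f_\varepsilon''\to\operatorname{sign}$, and
$K_{\nu_0}(z)$ has the sign of $z$ on $(-2,2)$. By dominated convergence,
\[
\frac{\sqrt\alpha}{d^{5/2}}\{\EE h_\star(\fY)-\EE h_\star(\fZ)\}
=\frac8{15\pi}+o(1).
\]
We have $[h_\star]_2\leq1$ by \eqref{eq:linear}. Also
$h_\star(S)=\|S_+\|_F^2-\|S\|_F^2/2$ and $\EE\|\fY\|_F^2=\EE\|\fZ\|_F^2$. This
proves Theorem~\ref{thm:two}(b).

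For $\mathcal{D}$, combine \eqref{eq:comparison} with \eqref{eq:spectral} and
\eqref{eq:kernel} at $u=1$. They give
$\limsup\sqrt\alpha\,d^{-5/2}\mathcal{D}\leq8/(5\pi)$, and the functions
$h^\varepsilon$ give the matching lower bound. Finally, for all $d$ and all
admissible $\alpha$, \eqref{eq:interp} and mollification give
$\zeta_2(\fY,\fZ)\leq\mathcal{D}/2$. The nonasymptotic bound in
Proposition~\ref{prop:disc} thus follows from Corollary~\ref{cor:identity}.
\qed

\subsection{Proof of Theorem~\ref{thm:three}}

The lower bound is \eqref{eq:cubic}. Since $\alpha-1\geq d-1$, the law
$\mathcal{W}_d(\alpha-1,\Sigma)$ exists. It is given by a $d\times d$ Bartlett
factor, with the convention that a chi-square variable with no degrees of
freedom is zero. Write $\fW=\fW'+\bb{x}\bb{x}^{\top}$, where
$\fW'\sim\mathcal{W}_d(\alpha-1,\Sigma)$ is independent of $\bb{x}$. Then
$\fY=\fY'+\xi/\sqrt\alpha$ with $\fY':=\{\fW'-(\alpha-1)\Sigma\}/\sqrt\alpha$.

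Let $L(U):=\det(I_d+2\Sigma U)^{-1/2}$. For $U\in\cS^d_{++}$,
\[
\EE[\bb{x}\bb{x}^{\top}e^{-\tr(U\fW)}]=-L(U)^{\alpha-1}\nabla L(U)
=\alpha^{-1}\EE[\fW e^{-\tr(U\fW)}].
\]
Hence $\EE[\xi\mid\fY]=\fY/\sqrt\alpha$. For $f$ with $[f]_3\leq1$, a Taylor
expansion at $\fY'$ gives
\[
\EE Df(\fY)[\fY]=\sqrt\alpha\,\EE Df(\fY'+\xi/\sqrt\alpha)[\xi]
=\EE\Gamma f(\fY')+R,\qquad|R|\leq\frac{\EE\|\xi\|_F^3}{2\sqrt\alpha}.
\]
Here we used that $\xi$ is centered, is independent of $\fY'$, and has the
covariance of $\fZ$. The function $\Gamma f$ is Lipschitz with constant
$\EE\|\fZ\|_F^2\leq2\tr(\Sigma)^2$. By \eqref{eq:interp}, we obtain
\begin{equation}\label{eq:three}
\zeta_3(\fY,\fZ)\leq\frac{\EE\|\xi\|_F^3}{6\sqrt\alpha}
+\frac23\tr(\Sigma)^2\,\inf\EE\|\fY-\fY'\|_F,
\end{equation}
where the infimum is over all couplings of the two laws.

For the first term, $\|\xi\|_F\leq\bb{x}^{\top}\bb{x}+\|\Sigma\|_F$, and the
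$L^3$ norm of $\bb{x}^{\top}\bb{x}-\tr(\Sigma)$ is at most $C\|\Sigma\|_F$.
Thus $\EE\|\xi\|_F^3\leq\tr(\Sigma)^3+C\tr(\Sigma)^2\|\Sigma\|_F$.

For the second term, couple the two Bartlett factors so that they agree below
the diagonal and $\chi_j^2=(\chi_j')^2+z_j^2$, with independent standard normal
variables $z_j$. By \eqref{eq:bartlett},
\[
\sqrt\alpha\,(\fY-\fY')=\sum_{j=1}^d\Big\{\lambda_j(z_j^2-1)\bb{e}_j\bb{e}_j^{\top}
+\sqrt{\lambda_j}\,(\chi_j-\chi_j')
(\bb{e}_j\bb{x}_j^{\top}+\bb{x}_j\bb{e}_j^{\top})\Big\}.
\]
We have $0\leq\chi_j-\chi_j'\leq z_j^2/\chi_j$. The ratio $z_j^2/\chi_j^2$ is
independent of $\chi_j$ and has second moment $3/\{\alpha_j(\alpha_j+2)\}$.
Hence $\EE(\chi_j-\chi_j')^2\leq3/(\alpha_j+2)$. Since
$t_{j+1}\leq(d-j)\lambda_j\leq\alpha_j\lambda_j$,
\[
\alpha\,\EE\|\fY-\fY'\|_F^2
\leq\sum_{j=1}^d\Big(2\lambda_j^2+\frac{6\lambda_jt_{j+1}}{\alpha_j+2}\Big)
\leq8\|\Sigma\|_F^2.
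\]
Inserting both estimates in \eqref{eq:three} proves the upper bound. \qed

\end{document}
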